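# Exact Labels and the Learnability of Generic Sigmoid Networks

Claude

*Autonomous unpublished manuscript*

We ask whether the fat-shattering lower bounds of Bartlett, Long, and Williamson for learning with observation noise extend to noise-free learning once contrived function classes are excluded. We show that they fail for neural networks. Suppose the sigmoid is generic, a transcendence condition that we verify for the Baire-typical smooth symmetric sigmoid, and for $(\Phi(z)+\Phi(\lambda z))/2$ when $\Phi$ is the gaussian distribution function and $\lambda>0$ avoids a countable set. Then every feedforward network with $W$ weights, of any depth, can be learned under any input distribution from $O((W\log W+\log(1/\delta))/\varepsilon)$ exactly labelled examples. There are networks for which this bound is tight and which need $\Omega(W^2/\varepsilon)$ examples under every noise that has a density, however small its variance. The gap can be exponential for recurrent networks, and for the typical sigmoid it is infinite for a network of three units. For $\Phi$ itself and for GELU units, the upper bound holds on any countable input set after a null set of weights is removed, and the quadratic lower bound persists.

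## 1. INTRODUCTION

Bartlett, Long, and Williamson [3] proved that, under mild conditions on the observation noise, a class of $[0,1]$-valued functions can be learned only if its fat-shattering function is finite. Their lower bound on the sample size is nearly linear in that function, but it deteriorates as the noise vanishes. They showed that this is unavoidable in general, using a class in which each function writes its own name in the low-order bits of its values. They regarded such classes as unnatural, and viewed the noise as a way of excluding them. This suggests a strengthening: for classes that arise in practice, the fat-shattering function might give a lower bound even when the labels are exact.

In this paper, we show that there is no such strengthening for sigmoid networks. A network with $W$ weights can shatter $\Omega(W^2)$ points with a large margin [16], and then any noise with a density forces $\Omega(W^2)$ examples. We prove that, for a generic sigmoid, $O(W\log W)$ exact examples suffice at fixed accuracy and confidence. This holds for all architectures, all real weights, and all input distributions, and it is optimal. For the typical smooth sigmoid, every network is learnable without noise, while a network with two hidden units is not learnable with any noise that has a density. The separation between $W\log W$ and $W^2$ also holds for the gaussian distribution function and for GELU units, on Boolean inputs and outside a null set of weights.

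The main contribution is the upper bound, whose proof has two steps. First, we evaluate the network symbolically, introducing a new variable whenever the sigmoid is called at a new argument. The degrees of the resulting polynomials do not grow with depth, but there are many variables. Second, we use a transcendence property of the sigmoid to show that the true values of these variables and of the weights satisfy at most $W$ independent equations. Bézout's inequality then bounds the number of ways in which the network can agree with a sample, with exponent $W$.

Several earlier results are related. Threshold networks have Vapnik–Chervonenkis (VC) dimension $O(W\log W)$ [5], which is tight [18]. For smooth networks, the distribution-free bounds that we know of pass through the pseudo-dimension or through covering numbers. Such bounds also cover noisy labels, so they cannot fall below the lower bounds of [4, 16, 17]. Karpinski and Macintyre [14] obtain $O(W^4)$ for the logistic sigmoid and polynomial bounds for Pfaffian ones, while for other smooth sigmoids the dimension can be infinite [23]. Pardo and Sebastián [20] count zero patterns of networks with rational activations, whose degree can be exponential in the depth. Sontag [24] shows that $2W+1$ exact values identify a member of an analytic family, but the points must be generic, so this says nothing about a distribution on, say, the Boolean cube. Simon [22] gives lower bounds for noise-free learning, and Attias, Hanneke, Kalavasis, Karbasi, and Velegkas [1] characterize it. They separate it from fat-shattering with the example from [3].

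Our transcendence condition comes from model theory, where it was studied by Zilber [26], Wilkie [25], and Koiran [15]. Lemma 13 is a bounded form of Hrushovski's self-sufficient closure [13], and the symbolic evaluation resembles the simulation of a generic group [21].

Section 2 contains the definitions and statements. Sections 3 and 4 prove the lower and upper bounds. Section 5 verifies the transcendence condition, and Section 6 discusses consequences and limitations.

## 2. DEFINITIONS AND MAIN RESULT

Logarithms written $\log$ are binary. The constants in $O$, $\Omega$, and $\Theta$ are absolute. For a field $K$, we write $\operatorname{td}_K(S)$ for the transcendence degree of $K(S)$ over $K$. As in [3], we ignore computation and assume that the events we consider are measurable.

### The Learning Problem

Let $F$ be a class of functions from a set $X$ to $[0,1]$. For a distribution $P$ on $X$, put $\mathbf{er}_{P,f}(h)=\int|h-f|\,dP$.

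**DEFINITION 1.** Let $D$ be a distribution on $\mathbb R$. A learner receives $(x_i,f(x_i)+\eta_i)$ for $i\le m$, where the $x_i\sim P$ and $\eta_i\sim D$ are all independent, and returns $h:X\to[0,1]$. Let $m_F(\varepsilon,\delta,D)$ be the least $m$ for which some randomized learner has $\Pr(\mathbf{er}_{P,f}(h)\ge\varepsilon)<\delta$ for all $P$ and all $f\in F$, or $\infty$ if there is no such $m$. When there is no noise, we write $m_F(\varepsilon,\delta)$.

The learner may know $D$. Recall that $\operatorname{fat}_F(\gamma)$ is the supremum of those $d$ for which there are points $x_1,\dots,x_d$ and levels $r_1,\dots,r_d$ such that $F$ realizes all $2^d$ choices between $f(x_i)\ge r_i+\gamma$ and $f(x_i)\le r_i-\gamma$.

### Sigmoids

A **sigmoid** is a $C^\infty$ function $\phi:\mathbb R\to(0,1)$ with $\phi'>0$, $\phi(-z)=1-\phi(z)$, and $\sup\phi=1$. We give the set $\mathscr S$ of sigmoids the topology of locally uniform convergence of all derivatives. It is a $G_\delta$ subset of $C^\infty(\mathbb R)$, and hence a Baire space. A property holds for the **typical** sigmoid if it holds on a dense $G_\delta$ subset of $\mathscr S$.

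**DEFINITION 2.** Let $C\subset(0,\infty)$. A sigmoid $\phi$ is **generic off $C$** if every finite $Z\subset(0,\infty)\setminus C$ satisfies
$$\operatorname{td}_{\mathbb Q}(Z\cup\phi(Z))\ge|Z|.\tag{1}$$
It is **generic** if this holds with $C=\varnothing$.

Let $\Phi$ be the standard gaussian distribution function.

**THEOREM 3.** (a) *The sigmoid $\Phi$ is generic off a countable set.*

(b) *For all but countably many $\lambda>0$, the sigmoid $\Phi_\lambda(z)=(\Phi(z)+\Phi(\lambda z))/2$ is generic.*

(c) *The typical sigmoid is generic.*

### Networks

**DEFINITION 4.** Let $k,W,U,\Delta\ge1$. A **network** with $k$ inputs, $W$ parameters, $U$ units, and degree $\Delta$ is a sequence of polynomials $p_1,\dots,p_U$ with rational coefficients and degree at most $\Delta$. Given a sigmoid $\phi$, an input $x\in\mathbb R^k$, and parameters $\theta\in\mathbb R^W$, it computes
$$z_u=p_u(x,\theta,y_1,\dots,y_{u-1}),\qquad y_u=\phi(z_u),\qquad f_\theta(x)=y_U.$$
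Its **class** is $F=\{f_\theta:\theta\in\mathbb R^W\}$. We write $\Lambda=\log(2kUW\Delta)$.

**EXAMPLE (Standard networks).** Here each $z_u$ is a bias plus a weighted sum of some inputs and some earlier $y$'s. Every weight and bias is a separate parameter, and every input is used. Then $\Delta=2$ and $k,U\le W$, so $\Lambda=O(\log W)$. An unrolled recurrent network has the same form, except that its stages share their weights and share their biases.

**EXAMPLE (GELU networks).** In a standard architecture of depth $\ell$, let each hidden unit output $z\Phi(z)$ and let the last unit apply $\Phi$. Writing each hidden output as $z_uy_u$ gives a network with $\phi=\Phi$ and $\Delta\le2\ell$. Again $\Lambda=O(\log W)$.

Our main theorem compares the two kinds of labels.

**THEOREM 5.** *Let $\phi$ be a generic sigmoid, $0<\varepsilon\le1/16$, and $0<\delta\le1/4$. Let $D$ be any distribution with a density.*

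(a) *The class $F$ of every network satisfies*
$$m_F(\varepsilon,\delta)=O\left(\frac{W\Lambda+\log(1/\delta)}{\varepsilon}\right).$$

(b) *For each $W\ge100$, some standard network with at most $W$ parameters has*
$$m_F(\varepsilon,\delta)=\Theta\left(\frac{W\log W+\log(1/\delta)}{\varepsilon}\right),\qquad m_F(\varepsilon,\delta,D)=\Omega\left(\frac{W^2}{\varepsilon}\right).$$

(c) *There is a recurrent network with $22$ parameters which, when run for $L\ge2$ stages, has*
$$m_F(\varepsilon,\delta)=O\left(\frac{\log L+\log(1/\delta)}{\varepsilon}\right),\qquad m_F(\varepsilon,\delta,D)=\Omega\left(\frac L\varepsilon\right).$$

(d) *For the typical sigmoid, the standard network with one input, a layer of two hidden units, and an output unit has $m_F(\varepsilon,\delta)=O(\log(1/\delta)/\varepsilon)$ and $m_F(\varepsilon,\delta,D)=\infty$.*

Call a network **nondegenerate** if none of the functions $\theta\mapsto z_u(x,\theta)$ is constant. The networks in both examples are nondegenerate, since $z_u$ equals its bias when all weights are zero.

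**THEOREM 6.** *Let $\phi=\Phi$, and let $\varepsilon,\delta,D$ be as above. For every nondegenerate network and countable $X\subset\mathbb R^k$, there is a set $\mathcal T\subseteq\mathbb R^W$ of full Lebesgue measure, depending only on the network and $X$, such that $F^*=\{f_\theta|_X:\theta\in\mathcal T\}$ satisfies the bound of Theorem 5(a).*

*With $X=\{0,1\}^k$, the lower bounds with noise in Theorem 5(b) and (c) hold for the corresponding classes $F^*$. The one in (b) also holds for the class $F^*$ of a GELU network with $O(W)$ parameters.*

## 3. LOWER BOUNDS

This section proves the lower bounds in Theorems 5 and 6. Section 3.1 reduces them to finding cubes in a class or in its closure. Sections 3.2 and 3.3 construct the cubes, by adapting known constructions for the VC dimension. Genericity is not used.

### 3.1. *Cubes and Sample Size*

The first lemma is essentially from [9, 10]. We include the proof to cover randomized learners with real outputs.

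**LEMMA 7.** *Let $d\ge2$ and $\varepsilon\le1/8$. Consider a learner that receives $m$ exact examples of a function $b:\{1,\dots,d\}\to\{0,1\}$.*

(a) *If $m\le(d-1)/(32\varepsilon)$, then for some $P$ and $b$ its error is at least $\varepsilon$ with probability at least $2/7$.*

(b) *For some $P$ and $b$, its error is at least $\varepsilon$ with probability at least $e^{-4\varepsilon m}/2$.*

*Proof.* Choose $b$ uniformly at random. For (a), spread mass $8\varepsilon$ evenly over $d-1$ points and put the rest on the last point. Each of the $d-1$ points is unseen with probability at least $3/4$. The average error $\bar e\in[0,1]$ over these points therefore has mean at least $3/8$, so $\Pr(\bar e\ge1/8)\ge2/7$.

For (b), give one point mass $2\varepsilon$. It is unseen with probability $(1-2\varepsilon)^m\ge e^{-4\varepsilon m}$. In that case the error there is at least $1/2$ with probability at least $1/2$. ∎

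Say that $F$ **approximates a $d$-cube** if the closure of its restriction to some $d$ points contains $\{0,1\}^d$. This implies $\operatorname{fat}_F(\gamma)\ge d$ for all $\gamma<1/2$. Say that $F$ **contains a $d$-cube** if its restriction to some $d$ points contains $\{1/4,3/4\}^d$.

**LEMMA 8.** *Let $d\ge2$, $\varepsilon\le1/16$, and $\delta\le1/4$.*

(a) *If $F$ contains a $d$-cube, then $m_F(\varepsilon,\delta)=\Omega((d+\log(1/\delta))/\varepsilon)$.*

(b) *If $F$ approximates a $d$-cube and $D$ has a density, then $m_F(\varepsilon,\delta,D)>(d-1)/(64\varepsilon)$.*

*Proof.* For (a), clip the hypothesis to $[1/4,3/4]$, rescale, and apply Lemma 7 with accuracy $2\varepsilon$.

For (b), we simulate the noise as in [3, Lemma 5]. Take a learner that uses $m\le(d-1)/(64\varepsilon)$ examples, and give it binary labels to which we have added noise from $D$. By Lemma 7(a), for some $P$ and $b$ its hypothesis has error at least $2\varepsilon$ with respect to $b$ with probability at least $2/7$.

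Choose $f\in F$ within $\alpha\le\varepsilon$ of $b$ on the $d$ points. If $p$ is the density of $D$, replacing $b$ by $f$ in the labels changes the probability of any event by at most
$$m\sup_{|s|\le\alpha}\int|p(y-s)-p(y)|\,dy.$$
This tends to zero with $\alpha$. For small $\alpha$, the error with respect to $f$ is thus at least $\varepsilon$ with probability greater than $1/4$. ∎

### 3.2. *Networks That Approximate Cubes*

As in [4, 16, 17], the next network stores many bits in each weight and extracts one per stage.

**LEMMA 9.** *For $n,L\ge1$, there is a standard network with at most $3n+13L$ parameters that, for every sigmoid, approximates an $nL$-cube on Boolean inputs. It has $L$ stages, and all stages after the first may share their parameters, which leaves at most $3n+19$. Accuracy $\alpha$ is attained with parameters bounded in terms of $\phi$ and $\alpha$ alone.*

*Proof.* Let $0<\alpha\le1/16$, and choose $M>0$ so that
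$$|\phi(z)-1_{\{z>0\}}|\le\alpha\quad\text{whenever }|z|\ge M/4.\tag{2}$$
The continuous map
$$T(s)=8\phi(M(s+2))-8\phi(M(s-2))-4$$
has $T(\pm1)\ge3$ and $T(\pm3)\le-3$. So the image of each of $I_0=[-3,-1]$ and $I_1=[1,3]$ contains both intervals. Given bits $b_{ij}$ for $i\le n$ and $j\le L$, we can take successive preimages to find numbers $w_i$ with $T^{j-1}(w_i)\in I_{b_{ij}}$ for all $j$.

The input is $(v,v')\in\{0,1\}^n\times\{0,1\}^L$. Stage $j$ consists of the four units
$$g_j=\phi(M(s_j+2)),\qquad h_j=\phi(M(s_j-2)),$$
$$r_j=\phi(M(s_j+4v'_j-4)),\qquad q_j=\phi(M(q_{j-1}+r_j-1/2)).$$
Here $q_0=0$, and $s_1=\sum_iw_iv_i$ and $s_{j+1}=8g_j-8h_j-4$ abbreviate affine expressions. The output is $q_L$. The first stage has $3n+6$ parameters, every later stage has the same $13$, and all are at most $8M$ in absolute value.

Let $v$ and $v'$ be the $i$th and $l$th unit vectors. Then $s_j\in I_{b_{ij}}$, so $r_j$ is within $\alpha$ of $v'_jb_{ij}$. By (2) and induction, $q_j$ is within $\alpha$ of $\max_{j'\le j}v'_{j'}b_{ij'}$. Hence the output is within $\alpha$ of $b_{il}$. ∎

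The proof uses only continuity and (2). If $g(z)=z\Phi(z)$, then $g(z+1)-g(z)$ has both properties for large $M$. We may therefore replace each hidden unit by two GELU units, multiplying the number of parameters by at most four.

Sontag [23] constructed a sigmoid for which two hidden units have infinite VC dimension. This behavior is typical.

**LEMMA 10.** *For the typical sigmoid, the network of Theorem 5(d) approximates a $d$-cube for every $d$.*

*Proof.* Let $G_d$ be the set of $\phi\in\mathscr S$ for which the functions
$$\psi_{t,c}(x)=\phi(x+t+1)-\phi(x+t)-c\qquad(t,c\in\mathbb R)$$
realize every pattern of strict signs on $\{1,\dots,d\}$. This set is open. For $\phi\in G_d$, the functions $\phi(M\psi_{t,c})$ approximate a $d$-cube as $M\to\infty$.

It remains to show that $G_d$ is dense. Every neighborhood of $\phi$ contains all sigmoids that agree with $\phi$ on $[-R,R]$, for some positive integer $R$. The values of such a sigmoid at $R+1,\dots,R+1+d2^d$ can be any increasing sequence in $(\phi(R),1)$. For small $\kappa>0$, choose successive differences from $\{\kappa,3\kappa\}$ so as to spell out every binary string of length $d$. Taking $c=2\kappa$ shows that the resulting sigmoid is in $G_d$. ∎

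### 3.3. *A Network That Contains a Cube*

The following is an exact analogue of Maass's lower bound [18].

**LEMMA 11.** *Let $n\ge4$ and $r=\lfloor\frac12\log n\rfloor$. There is a standard network with at most $4n+3$ parameters that contains an $nr$-cube for every sigmoid.*

*Proof.* Put $R=r2^r\le n$. The points are the pairs $(e_i,j)\in\mathbb R^{n+1}$, where $e_i$ is the $i$th unit vector and $1\le j\le r$. Encode the desired bits in integers $a_1,\dots,a_n\in\{0,\dots,2^r-1\}$. The first unit computes $y=\phi(ra_i+j)$. The integer $ra_i+j\in\{1,\dots,R\}$ determines both $a_i$ and $j$.

The second layer consists of the units $\phi(M(y-\phi(l-1/2)))$ for $1\le l\le R$. As $M\to\infty$, the matrix of their values at $y=\phi(1),\dots,\phi(R)$ tends to a triangular matrix with unit diagonal. It is therefore invertible for some $M$. So the output weights can be chosen to make the output $3/4$ if the $j$th bit of $a_i$ is $1$, and $1/4$ otherwise. The number of parameters is $(n+2)+2R+(R+1)\le4n+3$. ∎

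For Theorem 5(b), take $n=L=\lfloor W/25\rfloor$, place the networks of Lemmas 9 and 11 side by side on separate inputs, and merge their output units. Either network is recovered by setting some weights to zero, so both parts of Lemma 8 apply. For (c), use Lemma 9 with $n=1$ and shared parameters. For (d), use Lemma 10.

Finally, $f_\theta(x)$ is continuous in $\theta$, so restricting $\theta$ to a dense set preserves the property of approximating a cube. This gives the lower bounds in Theorem 6.

## 4. UPPER BOUND

Fix a network and a sigmoid $\phi$ that is generic off $C$. For $X\subseteq\mathbb R^k$ and $\mathcal T\subseteq\mathbb R^W$, call the class $\{f_\theta|_X:\theta\in\mathcal T\}$ **regular** if $|z_u(x,\theta)|\notin C$ for all $x\in X$, $\theta\in\mathcal T$, and $u\le U$. If $\phi$ is generic, the whole class of the network is regular.

**THEOREM 12.** *Let $F$ be regular, let $x_1,\dots,x_n\in X$, and let $t_1,\dots,t_n\in\mathbb R$. Then*
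$$\bigl|\bigl\{\{i:f(x_i)=t_i\}:f\in F\bigr\}\bigr|\le(10k\Delta U^2n^3)^W.$$

The points and labels are arbitrary, and they may have been chosen to create algebraic relations among values of $\phi$. The first lemma absorbs these relations into a small table.

**LEMMA 13.** *Let $K_0\subset\mathbb R$ be a field of transcendence degree at most $\rho$ over $\mathbb Q$, and let $N\ge1$. There is a set $Z_0\subset(0,\infty)\setminus C$ with $|Z_0|\le\rho N$ such that $K=K_0(Z_0\cup\phi(Z_0))$ satisfies*
$$\operatorname{td}_K(Z\cup\phi(Z))\ge|Z|\tag{3}$$
*for every $Z\subset(0,\infty)\setminus(C\cup Z_0)$ with $|Z|\le N$.*

*Proof.* Start with $Z_0=\varnothing$. As long as some such $Z$ violates (3), add it to $Z_0$. The integer
$$\operatorname{td}_{\mathbb Q}\bigl(K_0\cup Z_0\cup\phi(Z_0)\bigr)-|Z_0|$$
is initially at most $\rho$, and it is nonnegative by (1). Since transcendence degree is additive in towers, each step decreases it. There are thus at most $\rho$ steps, each adding at most $N$ elements. ∎

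An **equality tree** over a field $K\subset\mathbb C$ is a binary decision tree in which each internal node tests whether a polynomial over $K$ vanishes at the input. The next lemma is a variant of Heintz's bound on zero patterns [12]. We use Bézout's inequality [12] in the following form. If a polynomial $g$ does not vanish identically on an irreducible affine variety $V$, then the components of $V\cap\{g=0\}$ have dimension $\dim V-1$, and their degrees sum to at most $\deg g\cdot\deg V$.

**LEMMA 14.** *Consider an equality tree over $K$ on $\mathbb C^{W+N}$, with height at most $H$ and tests of degree at most $\Delta$. The inputs $a$ with $\operatorname{td}_K(a)\ge N$ reach at most $(H\Delta+1)^W$ leaves.*

*Proof.* Call these inputs *free*. Put $\beta(H,w)=\sum_{j=0}^w\binom Hj\Delta^j$ and $\beta(H,-1)=0$. Let $V$ be an irreducible variety of dimension $N+w$, with $w\ge-1$, defined over the algebraic closure $\bar K$. We claim that the free points of $V$ reach at most $\beta(H,w)\deg V$ leaves.

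Every $a\in V$ has $\operatorname{td}_K(a)\le\dim V$, so there are no free points when $w=-1$. For $w\ge0$ we use induction on $H$, the case of a single leaf being clear. If the polynomial $g$ at the root vanishes on $V$, all points enter one subtree and the claim follows. Otherwise, apply the induction hypothesis to $V$ in the subtree for $g\ne0$, and to each component of $V\cap\{g=0\}$ in the other subtree. These components are defined over $\bar K$. The number of leaves reached is at most
$$\bigl(\beta(H-1,w)+\Delta\,\beta(H-1,w-1)\bigr)\deg V=\beta(H,w)\deg V.$$

Now take $V=\mathbb C^{W+N}$, and note that $\beta(H,W)\le\sum_{j\le W}(H\Delta)^j\le(H\Delta+1)^W$. ∎

*Proof (of Theorem 12).* Let $K_0$ be the field generated by the $t_i$ and the coordinates of the $x_i$. Apply Lemma 13 with $\rho=n(k+1)$ and $N=nU$ to obtain $Z_0$ and $K$. These do not depend on $\theta$.

We define an equality tree over $K$ in the variables $\tau=(\tau_1,\dots,\tau_W)$ and $Y_1,\dots,Y_N$. It maintains a table of pairs of polynomials, which initially holds the constant pairs $(z,\phi(z))$ for $z\in Z_0\cup\{0\}$. (Note that $\phi(0)=1/2$.) For each $i=1,\dots,n$, and within that for each $u=1,\dots,U$, it performs these steps.

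1. Form $A=p_u(x_i,\tau,B_{i,1},\dots,B_{i,u-1})$.
2. For each pair $(A',B')$ in the table, test $A-A'=0$ and $A+A'=0$. At the first success, set $B_{i,u}=B'$ or $B_{i,u}=1-B'$, respectively.
3. If all tests fail, let $B_{i,u}$ be the first unused variable $Y_j$, and add $(A,B_{i,u})$ to the table.

After the last unit for $x_i$, it tests $B_{i,U}-t_i=0$.

Every $B_{i,u}$ has degree at most one, so every test has degree at most $\Delta$. The table never holds more than $(\rho+2)N\le4nkN$ pairs. The height is therefore at most
$$H=8nkN^2+n\le9kU^2n^3.$$

Fix $\theta\in\mathcal T$, and list the numbers $z_u(x_i,\theta)$ in the order above. Call one *fresh* if its absolute value is outside $Z_0\cup\{0\}$ and differs from the absolute values of all earlier ones. Let $\zeta_1,\dots,\zeta_r$ be the fresh numbers, and put
$$a=(\theta,\phi(\zeta_1),\dots,\phi(\zeta_r),\xi_{r+1},\dots,\xi_N),$$
where the $\xi_j$ are chosen algebraically independent over the countable field $K'=K(\theta,\phi(\zeta_1),\dots,\phi(\zeta_r))$.

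On input $a$, the tree follows the true computation. Indeed, induction over the steps shows that $A(a)=z_u(x_i,\theta)$, that Step 3 is executed exactly at the fresh numbers, and that $B_{i,u}(a)=\phi(A(a))$. The last assertion uses $\phi(-z)=1-\phi(z)$. In particular, the leaf reached by $a$ determines $\{i:f_\theta(x_i)=t_i\}$.

Along this path only the variables $\tau,Y_1,\dots,Y_r$ occur, so every $\zeta_j$ lies in $K'$. Hence $K'$ contains $Z=\{|\zeta_1|,\dots,|\zeta_r|\}$ and $\phi(Z)$. The set $Z$ has $r\le N$ elements. It avoids $Z_0\cup\{0\}$ by freshness, and it avoids $C$ by regularity. By (3), $\operatorname{td}_K(K')\ge r$, and so $\operatorname{td}_K(a)\ge N$. Lemma 14 now gives the bound. ∎

Thus the graph dimension of $F$, in the sense of Natarajan [19], is small. To obtain a learner we use two known results.

**THEOREM 15** [9, 11]. *Let a class of $\{0,1\}$-valued functions have VC dimension at most $d$, where $d\ge1$, and let $\varepsilon,\delta\le1/2$. Draw $m$ independent examples labelled by a member of the class. For an absolute constant $c$, each of the following holds with probability greater than $1-\delta$.*

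(a) *If $m\ge c(d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon$, every consistent member of the class has error less than $\varepsilon$.*

(b) *If $m\ge c(d+\log(1/\delta))/\varepsilon$, the majority vote of $h_1,\dots,h_s$ has error less than $\varepsilon$. Here $h_j$ is a member of the class consistent with the examples indexed by $J_j$, selected by any fixed rule. The odd number $s$ and the sets $J_j\subseteq\{1,\dots,m\}$ are those constructed in [11], and depend only on $m$.*

**COROLLARY 16.** *Let $F$ be regular and $\varepsilon,\delta\le1/2$. Then $m_F(\varepsilon,\delta)=O((W\Lambda+\log(1/\delta))/\varepsilon)$. Moreover, $O((W\Lambda\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ exact examples ensure that, with probability greater than $1-\delta$, every member of $F$ that interpolates them has error less than $\varepsilon$.*

*Proof.* Fix the target $f$, and consider the indicator functions of the sets $\{x:g(x)\ne f(x)\}$ for $g\in F$. If they shatter $n=W\nu$ points, Theorem 12 with $t_i=f(x_i)$ gives
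$$\nu\le\log(10k\Delta U^2W^3)+3\log\nu\le4\Lambda+3\log\nu.$$
Their VC dimension is therefore $O(W\Lambda)$.

Apply Theorem 15 to these indicators, with the zero function as target. Consistent indicators correspond to interpolants, and $\mathbf{er}_{P,f}(h)\le P(h\ne f)$. So part (a) gives the second assertion. For the first, the learner selects an interpolant for each subsample $J_j$ and returns their pointwise median. The median equals $f(x)$ whenever most of the interpolants do, so part (b) applies. ∎

This completes the proof of Theorem 5, given Theorem 3(c) for part (d).

For Theorem 6, let $C$ be the countable set from Theorem 3(a). Remove from $\mathbb R^W$ the sets $\{\theta:z_u(x,\theta)=\pm c\}$, for all $x\in X$, $u\le U$, and $c\in C$. There are countably many of these, and each is null because $z_u(x,\cdot)$ is real analytic and not constant. The remaining parameters give a regular class, and Corollary 16 applies.

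When the inputs and parameters are bounded, the upper bound survives a small amount of noise.

**THEOREM 17.** *Let $\phi$ be generic, let $X$ and $\mathcal T$ be compact, and let $F=\{f_\theta|_X:\theta\in\mathcal T\}$. For all $\varepsilon,\delta\le1/2$ there is a $\sigma_0>0$ such that every $D$ with mean zero and variance at most $\sigma_0^2$ satisfies*
$$m_F(\varepsilon,\delta,D)=O\left(\frac{W\Lambda\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right).$$

*Proof.* Take $m$ from the second part of Corollary 16, with $\delta/2$ in place of $\delta$. For $\alpha\ge0$, let $\mathrm{BAD}(P,\theta^*,\alpha)$ be the set of $x\in X^m$ for which some $\theta\in\mathcal T$ has
$$\max_i|f_\theta(x_i)-f_{\theta^*}(x_i)|\le\alpha\quad\text{and}\quad\mathbf{er}_{P,f_{\theta^*}}(f_\theta)\ge\varepsilon-\alpha.$$
By compactness, these sets are closed and decrease to $\mathrm{BAD}(P,\theta^*,0)$ as $\alpha\downarrow0$. That set has $P^m$-measure less than $\delta/2$.

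We claim that a single $\alpha>0$ makes the measure less than $\delta/2$ for all $P$ and $\theta^*$. If not, there are counterexamples $(P_j,\theta_j,\alpha_j)$ with $\alpha_j\to0$. Passing to a subsequence, we may assume that $\theta_j\to\theta^*$ and that $P_j\to P$ weakly. Since $f_\theta(x)$ is uniformly continuous on $\mathcal T\times X$, the errors $\mathbf{er}_{P_j,f_{\theta_j}}(f_\theta)$ converge uniformly in $\theta$. For each $\alpha>0$ and all large $j$, it follows that
$$\mathrm{BAD}(P_j,\theta_j,\alpha_j)\subseteq\mathrm{BAD}(P,\theta^*,\alpha).$$
By weak convergence, the closed set on the right has $P^m$-measure at least $\delta/2$. Letting $\alpha\downarrow0$ gives a contradiction.

Fix $\alpha$ as in the claim. The learner chooses $\theta\in\mathcal T$ to minimize the largest absolute residual. If all $|\eta_i|\le\alpha/2$, its choice is within $\alpha$ of the target on the sample. By Chebyshev's inequality, this condition fails with probability at most $4m\sigma_0^2/\alpha^2$, which is at most $\delta/2$ for small $\sigma_0$. ∎

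## 5. GENERIC SIGMOIDS

In this section we prove Theorem 3. Parts (a) and (b) rest on a statement of Ax–Schanuel type for the entire function $\Phi$. General theorems of this kind appear in [8]. We give a direct proof by the method of Ax [2].

**LEMMA 18.** *Let $z_1,\dots,z_n$, with $n\ge1$, be nonconstant holomorphic functions on a disc whose squares are pairwise distinct. Then*
$$\operatorname{td}_{\mathbb C}(z_1,\dots,z_n,\Phi(z_1),\dots,\Phi(z_n))\ge n+1.$$

*Proof.* Let $\mathscr M$ be the field of meromorphic functions on the disc, and let $\Omega^1$ be its space of Kähler differentials over $\mathbb C$. We use three standard facts (see [2]).

- Functions $g_j\in\mathscr M$ are algebraically independent over $\mathbb C$ exactly when the $\mathrm dg_j$ are linearly independent over $\mathscr M$.
- There is an additive map $\mathcal L$ on $\Omega^1$ with $\mathcal L(a\,\mathrm dg)=a'\,\mathrm dg+a\,\mathrm d(g')$.
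- Elements of $\ker\mathcal L$ that are dependent over $\mathscr M$ are dependent over $\mathbb C$. (Apply $\mathcal L$ to a shortest relation, scaled so that one coefficient is $1$.)

Put $t_j=z_j^2/2$, $u_j=e^{-t_j}/\sqrt{2\pi}$, and $E_j=\Phi(z_j)$. Define
$$\mu_j=\frac{\mathrm du_j}{u_j}+\mathrm dt_j,\qquad\omega_j=\mathrm dE_j-u_j\,\mathrm dz_j,\qquad\nu_j=\omega_j-E_j\mu_j.$$
From $u_j'=-u_jt_j'$ and $E_j'=u_jz_j'$ we get $\mathcal L\mu_j=0$ and $\mathcal L\omega_j=E_j'\mu_j$. Hence $\mathcal L\nu_j=0$. Exterior differentiation gives
$$\mathrm d\mu_j=0,\qquad\mathrm d\nu_j=-u_j\,\mu_j\wedge\mathrm dz_j+\mu_j\wedge\mathrm dE_j=\mu_j\wedge\nu_j.$$

Let $\mathscr H$ be the $\mathscr M$-span of the $\mu_j$. We claim that the $\nu_j$ are independent modulo $\mathscr H$. Otherwise, renumber so that $\nu_1,\dots,\nu_r$ is a minimal dependent set modulo $\mathscr H$. Apply the third fact to these forms together with a basis of $\mathscr H$ chosen among the $\mu_j$. This gives constants $c_1,\dots,c_r$, all nonzero by minimality, such that $\xi=\sum_{j\le r}c_j\nu_j$ is a $\mathbb C$-linear combination of the $\mu_j$. Therefore
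$$0=\mathrm d\xi=\mu_1\wedge\xi+\sum_{j=2}^rc_j(\mu_j-\mu_1)\wedge\nu_j.$$
Since $\nu_2,\dots,\nu_r$ are independent modulo $\mathscr H$, the sum of the spaces $\bigwedge^2\mathscr H$ and $\mathscr H\wedge\nu_j$, for $2\le j\le r$, is direct. It follows that $\mu_j=\mu_1$ for all $j\le r$, and that $\mu_1\wedge\xi=0$.

A nonconstant holomorphic function $g$ is algebraically independent of $e^{-g}$. Hence $\mu_1\ne0$, and each $\kappa_j=t_j-t_1$ with $j\le r$ is constant. These constants are distinct by hypothesis. Also $\xi=c\mu_1$ for some $c\in\mathscr M$, and applying $\mathcal L$ shows that $c$ is constant. Write $t=t_1$ and
$$G=\frac1{u_1}\Bigl(c+\sum_{j\le r}c_jE_j\Bigr).$$
Since $u_j=e^{-\kappa_j}u_1$ and $\mathrm dz_j=\mathrm dt/z_j$, the equation $\xi=c\mu_1$ becomes
$$\mathrm dG=\Bigl(G+\sum_{j\le r}\frac{c_je^{-\kappa_j}}{z_j}\Bigr)\mathrm dt.$$
So $G$ is algebraic over $\mathbb C(t)$.

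Near a point where $t'\ne0$ and no $z_j$ vanishes, use $t$ as the coordinate. For suitable branches of the square roots,
$$G=\sqrt{2\pi}\,e^t\Bigl(c+\sum_{j\le r}c_j\Phi\bigl(\sqrt{2(t+\kappa_j)}\bigr)\Bigr).$$
Continue this function along a loop that winds once around $0=-\kappa_1$ and does not wind around any other $-\kappa_j$. Only the first square root changes sign, and the new branch is again algebraic. Subtracting the two branches shows that the entire function $e^{z^2/2}(2\Phi(z)-1)$ is algebraic in $z$. It grows faster than every polynomial along the positive real axis, so this is impossible. The claim follows.

Since $\omega_j\equiv\nu_j$ modulo $\mathscr H$, the $n$ forms $\omega_j$ are independent. They lie in the span of the $\mathrm dz_j$ and $\mathrm dE_j$. The linear functional $a\,\mathrm dg\mapsto ag'$ annihilates each $\omega_j$ but not $\mathrm dz_1$. That span therefore has dimension at least $n+1$. ∎

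We now pass from functions to numbers. The use of a free parameter for this purpose in part (b) follows Bays, Kirby, and Wilkie [6].

*Proof (of Theorem 3).* Let $O_n=\{z\in\mathbb R^n:0<z_1<\dots<z_n\}$. Call an algebraic set $V\subset\mathbb C^{2n}$ *small* if it is defined over $\mathbb Q$ and has dimension less than $n$. There are countably many small sets. If the coordinates of $z\in O_n$ violate (1), then $(z,\phi(z))$ lies on one of them. We also use the fact that the common zero set of finitely many real analytic functions on an open set is a countable union of connected real analytic manifolds [7].

(a) For each small $V$, decompose $\{z\in O_n:(z,\Phi(z))\in V\}$ into such manifolds. We claim that on each manifold some coordinate is constant. Otherwise the differential of each coordinate is nonzero on a dense open subset of the manifold, so some tangent vector has no zero coordinate. An analytic arc in that direction extends holomorphically to a disc. Its coordinates are nonconstant and have distinct squares. Together with their images under $\Phi$ they satisfy the equations of $V$, and so have transcendence degree less than $n$. This contradicts Lemma 18.

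Let $C$ contain the value of one constant coordinate from each manifold, for every $n$ and $V$. Then $C$ is countable, and every set that violates (1) meets it.

(b) Suppose that $\Phi_\lambda$ fails to be generic for uncountably many $\lambda>0$. Then, for some small $V$, the coordinate $\lambda$ is nonconstant on one of the manifolds making up
$$\{(\lambda,z)\in(0,\infty)\times O_n:(z,\Phi_\lambda(z))\in V\}.$$
That manifold contains an analytic arc parametrized by $\lambda$. We obtain distinct positive analytic functions $z_1(\lambda),\dots,z_n(\lambda)$ on an interval, with
$$\operatorname{td}_{\mathbb C}(z_1,\dots,z_n,\Phi_\lambda(z_1),\dots,\Phi_\lambda(z_n))<n.\tag{4}$$

Form the graph whose vertices are the functions $z_j$ and $\lambda z_j$, and whose $n$ edges join $z_j$ to $\lambda z_j$. It is a disjoint union of paths of the form $z,\lambda z,\dots,\lambda^sz$, and each path has at most one constant vertex. If $p$ paths have no constant vertex, there are $n+p$ nonconstant vertices. They are positive on the interval, so their squares are distinct. By Lemma 18, these vertices and their images under $\Phi$ have transcendence degree at least $n+p+1$.

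On the other hand, $\Phi(z_j)+\Phi(\lambda z_j)=2\Phi_\lambda(z_j)$. So all these functions lie in the field obtained from the one in (4) by adjoining $\lambda$ and one value of $\Phi$ from each of the $p$ paths. That field has transcendence degree less than $n+p+1$, a contradiction.

(c) Fix a small $V$ and a compact $Q\subset O_n$. The set of $\phi\in\mathscr S$ such that $(z,\phi(z))\notin V$ for all $z\in Q$ is open. Since countably many compact sets cover $O_n$, it suffices to show that this set is dense.

Let $\chi$ be a smooth odd function with compact support that equals $1$ at every coordinate of every point of $Q$. Given $\phi\in\mathscr S$, put
$$\phi_a(s)=\phi(s)+\chi(s)\sum_{j=0}^{n-1}a_js^{2j}.$$
For small $a\in\mathbb R^n$ this is a sigmoid, and it tends to $\phi$ as $a\to0$. For $(z,y)\in O_n\times\mathbb R^n$, the Vandermonde system $\sum_ja_jz_i^{2j}=y_i-\phi(z_i)$ has a unique solution $a(z,y)$, which depends smoothly on $(z,y)$.

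The set $V\cap(O_n\times\mathbb R^n)$ is a finite union of manifolds of dimension less than $n$, so its image under this map is null. Every $a$ outside the image has $(z,\phi_a(z))\notin V$ for all $z\in Q$, and such $a$ can be arbitrarily small. ∎

## 6. DISCUSSION

These results limit two possible improvements of [3]. First, finiteness of the fat-shattering function is not necessary for noise-free learning, even among networks with three units and a smooth increasing activation.

Second, the dependence on the noise level in [3, Theorem 11] cannot be removed for networks, even with Boolean inputs and bounded weights. For a generic sigmoid, Lemma 9 gives such networks with $\operatorname{fat}_F(1/4)=\Omega(W^2)$. By Theorem 17, at fixed accuracy and confidence they can be learned from $O(W\log W)$ examples under gaussian noise of some positive variance. With unbounded weights, Theorem 5(b) shows that the sample complexity instead jumps at zero noise.

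Theorem 12 also bounds Simon's strong-fat-shattering function [22] (see [3, Section 6]) by $O(W\Lambda)$ at every scale, since strong shattering prescribes exact values. Generic sigmoid networks therefore separate the two notions of shattering.

Some condition on the activation is needed. For a ramp function, (2) holds with $\alpha=0$, so the network of Lemma 9 needs $\Omega(W^2)$ examples even without noise. The same follows for rectified linear networks, since a ramp is a difference of two rectifiers. Smoothness is not enough either: the sigmoids built in the density argument of Lemma 10 make the three-unit network contain a $d$-cube, with $d$ as large as we please.

Several questions remain. We have not proved that $\Phi$ is generic, which would remove the restrictions on inputs and parameters from Theorem 6. Our argument does not cover the logistic sigmoid, whose values at $z$, $2z$, and $3z$ are rational functions of $e^z$, so that (1) fails. Finally, the learners are not claimed to be efficient, and the proof of Theorem 17 gives no estimate of $\sigma_0$. It would be interesting to know how precise the labels must be before $O(W\log W)$ examples suffice.
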